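# On the Perturbations of the Distribution That Preserve Optimal and Stationary Solutions to Stochastic Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, under uniform integrability, which weakly convergent sequences of distributions on $\mathbb R^s$ preserve the solutions to all stochastic mathematical programs with equilibrium constraints (SMPECs) in a given class. For programs whose implicit objective is Lipschitz in the design, weak Clarke stationarity is always preserved if and only if the convergence is setwise. Clarke and limiting stationarity are always preserved if and only if it is in total variation. For the semialgebraic programs among these, each of the three notions is always preserved if and only if the probability of every algebraic set converges, which is automatic when the limit has a density. Clarke regularity is not assumed. We also give the corresponding criteria for global optima with nonunique equilibria. Finally, we treat continuous, possibly non-Lipschitz, definable implicit objectives, as produced by strictly monotone equilibria. For uniformly bounded densities on a cube, limits of limiting stationary solutions are then critical on a finite stratification that is independent of the distributions.

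**Keywords:** Stochastic mathematical program with equilibrium constraints, Solution stability, Limiting stationarity, O-minimal structure, Setwise convergence

# 1 Introduction

The designer of a traffic network or a treatment plan must act before demands or biological parameters are known, and the system then settles into an equilibrium. The SMPEC model [2] describes such decisions. The distribution used in it is estimated or discretized, and algorithms usually return stationary solutions. One therefore needs to know whether these are close to stationary solutions for the true distribution.

Stationarity of an expected value can be expressed in two ways. Clarke stationarity and the sharper limiting (M-) stationarity use a subdifferential of the expectation. Weak Clarke stationarity uses the expectation of the subdifferential, and can hold where the objective is smooth with nonzero gradient. The notions agree under Clarke regularity, which a single complementarity constraint can destroy.

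Cromvik and Patriksson [1] consider distributions $P_k$ converging weakly to $P$. They prove stability of global optima for strictly monotone equilibria [1, Theorem 3.1]. For strongly monotone equilibria and a dominated sequence $\{P_k\}$, they prove that limits of Clarke stationary solutions are *weakly* Clarke stationary [1, Theorem 3.2].

We replace these sufficient conditions by necessary and sufficient ones. Assume weak convergence and uniform integrability, and let the implicit objective be lower semicontinuous in the design (for optimality) or Lipschitz in the design (for stationarity). Theorems 3.1 and 3.2 show that a property is preserved for *every* program of a class exactly under the following convergence.

| Class | Global optimality | Weak Clarke stationarity | Clarke or M-stationarity |
|---|---|---|---|
| All data, or $C^\infty$ data | setwise | setwise | total variation |
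| Semialgebraic, or polynomial, data | on algebraic sets | on algebraic sets | on algebraic sets |

The second row has a version for every o-minimal structure. Hence, for definable data and a limit with a density, both the domination and the word "weakly" can be removed from [1, Theorem 3.2]. For $C^\infty$ data neither can be removed. Theorem 3.3 adds a sharp rate under boundedness conditions on the data and the density. Theorem 4.1 dispenses with strong monotonicity, for definable data and uniformly bounded densities on a cube. It gives M-stationarity outside a fixed nowhere dense set of designs, and tangential criticality on that set.

Stability of M-stationary points of one-stage complementarity models is studied in [3], and that of stochastic generalized equations, in a problem-dependent pseudometric, in [4]. Le [5] allows arbitrary weakly convergent sequences. His limit condition integrates a jointly outer semicontinuous enlargement of the subdifferential, so it is at most as strong as weak Clarke stationarity. He also obtains pointwise convergence of semialgebraic set-valued integrals when the limit has a density. Tian and Royset show that stationarity can be lost under independent sampling [6], and that it is retained under such sampling for definable and more general integrands [7]. We borrow two of their ideas: bounding the Lipschitz modulus of the error through difference quotients [7], and building counterexamples from accumulating bumps [6]. Criticality on strata goes back to [8], and Schechtman [9] proves it for limits within a definable family of functions. That result does not apply here, because integrals against arbitrary densities need not be definable.

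Section 2 sets up the model and the tools. Section 3 proves the characterizations and the rate. Section 4 treats strictly monotone equilibria, Section 5 treats discretization, and Section 6 concludes.

# 2 Stochastic Mathematical Programs with Equilibrium Constraints

## 2.1 The Model and Its Stationary Solutions

Let $X\subset\mathbb R^n$ be nonempty and compact, let $C\subset\mathbb R^m$ be closed and convex, and let $\Omega=\mathbb R^s$. The equilibrium set and the implicit objective are

$$S(x,\omega):=\{y\mid -F(x,y,\omega)\in N_C(y)\},\qquad \varphi(x,\omega):=\inf_{y\in S(x,\omega)}f(x,y,\omega).$$

For a Borel probability measure $Q$, consider

$$(\mathrm{SMPEC}_Q)\qquad \min_{x\in X}\ \Phi_Q(x):=\int_\Omega\varphi(x,\omega)\,Q(d\omega).$$

We call $(X,C,f,F)$ an *instance*. Throughout, $P_k\to P$ weakly, and $\Phi_k:=\Phi_{P_k}$.

**Assumption A**

- (A1) On $X\times\Omega$, $\varphi$ is finite, Borel in $\omega$ and lower semicontinuous in $x$.
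- (A2) On $X\times\Omega$, $|\varphi(x,\omega)|\le b(\omega)$, where $b$ is finite, Borel, integrable for $P$ and each $P_k$, and $\lim_{T\to\infty}\limsup_k\int_{b>T}b\,dP_k=0$.

**Assumption B** For $x$ in an open set $U\supset X$, $\varphi$ is finite, Borel in $\omega$, and Lipschitz in $x$ with modulus $b(\omega)$.

Strong monotonicity is used in [1] to obtain this Lipschitz property; see [1, Eq. (1)]. We write $\operatorname{lip}g$ for the Lipschitz modulus of $g$ on $U$.

Let $\partial$ and $\partial^\circ$ denote the limiting and Clarke subdifferentials, $N_X$ the limiting normal cone, and $\iota_X$ the indicator function of $X$ [10, 11].

**Definition 2.1** A point $x\in X$ is

- *M-stationary* for $Q$ if $0\in\partial(\Phi_Q+\iota_X)(x)$;
- *Clarke stationary* if $0\in\partial^\circ\Phi_Q(x)+N_X(x)$;
- *weakly Clarke stationary* if $0\in\int\partial_x^\circ\varphi(x,\omega)\,Q(d\omega)+N_X(x)$.

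Under Assumptions A and B, local minimizers are M-stationary, and each notion implies the next. Under the Mangasarian–Fromovitz condition, the last two are the notions of [1]. All three are local, so compactness of $X$ is no restriction for them.

**Definition 2.2** For a given instance, $\{P_k\}$ *preserves* a property if the following holds. Whenever, along a subsequence, $x^k$ has the property for $P_k$ and $x^k\to x^*$, the point $x^*$ has it for $P$.

## 2.2 Definable Data

Fix an o-minimal structure on the real field [12, 13]. Examples are the semialgebraic sets and the structure generated by the exponential and the restricted analytic functions. A set described by a first-order formula in definable sets is definable. A family $\{A_t\}$ is definable if $\{(t,z)\mid z\in A_t\}$ is, and similarly for functions.

**Assumption C** The function $\varphi$, on the domain in Assumption A or B, is the restriction of a definable function.

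This holds whenever $f$, $F$ and $C$ are definable. We use the following facts. The first three are standard [12, 13], and the fourth is the theorem of [14].

- (O1) Every definable set is a finite disjoint union of $C^1$ cells. A cell of dimension $d$ is locally closed and definably $C^1$-diffeomorphic to $(0,1)^d$. For definable subsets of $\mathbb R^d$, empty interior, zero volume and dimension less than $d$ are equivalent, and boundaries have these properties. Also, $\dim(\operatorname{cl}A\setminus A)<\dim A$ for definable $A\ne\emptyset$.
- (O2) The members of a definable family have a bounded number of connected components, each definable. Points can be chosen definably from the nonempty members.
- (O3) The members of a definable family of bounded functions $g_t$ on a bounded open box $J$ are differentiable almost everywhere, and $\int_J\|\nabla g_t\|\le c\sup|g_t|$ with $c$ independent of $t$. (On each line parallel to an axis, $g_t$ has a bounded number of monotone pieces.)
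- (O4) Hausdorff limits of members of a bounded definable family of nonempty compact sets are definable.

The letter $c$ denotes constants that do not depend on the member of the family considered. The next estimate is classical [15], and we include its short proof.

**Lemma 2.1 (Tubes)** *Let $\{Z_t\}$ be a definable family of subsets of $\mathbb R^d$ with empty interior. For every cube $K$ of side $\ell$ and $0<\delta\le\ell$,*

$$\operatorname{vol}\{z\in K\mid \operatorname{dist}(z,Z_t)\le\delta\}\le c\,\delta\,\ell^{d-1}.$$

**Proof.** Take a grid of mesh $\delta$ with no vertex in $Z_t$. Consider the closed grid cubes that meet $Z_t$ within distance $\delta$ of $K$. In each, choose a face of least dimension $j$ that meets $Z_t$; then $j\ge1$. The relative boundary of this face misses $Z_t$. Its relative interior therefore contains a whole component of the intersection of $Z_t$ with the affine hull of the face.

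At most $c(\ell/\delta)^{d-j}$ such affine hulls of dimension $j$ occur, and by (O2) each carries a bounded number of components. A face belongs to at most $2^d$ cubes. So there are at most $c(\ell/\delta)^{d-1}$ cubes, and their threefold dilations cover the set in question. $\square$

## 2.3 Convergence of Probability Measures

The convergence $P_k\to P$ is *setwise* if $P_k(A)\to P(A)$ for every Borel set $A$, and *in total variation* if this holds uniformly in $A$. We call it *tame* if $P_k(A)\to P(A)$ for every definable set $A$.

If $P_k\le\nu$ for a finite measure $\nu$, then $P\le\nu$. Since bounded continuous functions are dense in $L^1(\nu)$,

$$\int g\,dP_k\to\int g\,dP\qquad\text{for all }g\in L^1(\nu).\tag{1}$$

Thus the domination hypothesis of [1], read as an integrable bound on the densities, implies setwise convergence.

**Lemma 2.2 (Criteria for Convergence)**

*(a) The convergence is tame if and only if $P_k(Z)\to P(Z)$ for every closed definable $Z$ with empty interior. In the semialgebraic structure, algebraic sets $Z$ suffice. In particular, the convergence is tame if $P$ has a Lebesgue density.*

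*(b) If the convergence is not setwise, there are a $C^\infty$ function $q\ge0$, a number $\kappa\in(0,1)$ and a subsequence along which*

$$P_k(Z)<\kappa<P(Z),\qquad Z:=\{q=0\}.\tag{2}$$

*If it is not tame, (2) holds with a continuous definable $q\ge0$, which can be taken polynomial in the semialgebraic structure.*

**Proof.** (a) Only sufficiency needs proof. Partition a definable set and its complement into finitely many sets $Z\cap O$, with $O$ open and $Z$ either $\mathbb R^s$ or of the stated kind. Cells provide such a partition, and so do sign conditions in the semialgebraic case. As $Z\setminus O$ is closed, the portmanteau theorem gives $\liminf_kP_k(Z\cap O)\ge P(Z\cap O)$. The masses sum to one, so each converges. If $P(Z)=0$, then $P_k(Z)\to0$ by the same theorem.

(b) Convergence on all closed sets implies setwise convergence, by inner regularity applied to a set and its complement. So $P_k(Z)\not\to P(Z)$ for some closed $Z$. Since $\limsup_kP_k(Z)\le P(Z)$, the inequalities in (2) hold along a subsequence. Every closed set is the zero set of a nonnegative $C^\infty$ function. In the tame case, take $Z$ from (a), and let $q$ be the distance to $Z$ or the square of a polynomial defining $Z$. $\square$

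The next lemma is a uniformity statement in the tradition of Ranga Rao [16]. It can also be derived from the approximate definability of Borel measures, due to Hrushovski, Pillay and Simon [17]. We give a direct proof.

**Lemma 2.3 (Tame Convergence Is Uniform)** *Let the convergence be tame, and let $b$ be as in (A2). If $\mathcal H$ is contained in a definable family of functions and $|h|\le b$ for all $h\in\mathcal H$, then $\sup_{h\in\mathcal H}|\int h\,d(P_k-P)|\to0$.*

**Proof.** Truncating $h$ at $\pm T$ and integrating over its level sets gives

$$\Big|\int h\,d(Q-P)\Big|\le 2T\sup_\tau|Q(h>\tau)-P(h>\tau)|+\int_{b>T}b\,d(P+Q).\tag{3}$$

It therefore suffices to show that $\sup_t|(P_k-P)(A_t\cap V)|\to0$ for every definable family $\{A_t\}$ and every definable set $V$. We use induction on $d=\dim V$. Finite sets $V$ are immediate. By (O1), we may assume that there is a definable homeomorphism $\theta:I\to V$, where $I=(0,1)^d$.

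Suppose that $|(P_k-P)(A_{t_k}\cap V)|\ge\varepsilon>0$ along a subsequence. Put $B_k:=\theta^{-1}(A_{t_k})$ and $H_k:=\operatorname{bd}B_k\cup\operatorname{bd}I$. Along a further subsequence, $H_k$ has a Hausdorff limit $H$, which is definable by (O4). Lemma 2.1, applied to the sets $H_k$, gives $\operatorname{vol}H=0$, so $\dim H<d$. Split $I$ into $H\cap I$ and the definable sets

$$G_\delta:=\{z\in I\mid\operatorname{dist}(z,H)\ge\delta\},\qquad R_\delta:=\{z\in I\mid 0<\operatorname{dist}(z,H)<\delta\}.$$

The contribution of $\theta(H\cap I)$ tends to zero by induction. For large $k$, $G_\delta$ misses $\operatorname{bd}B_k$, so $B_k\cap G_\delta$ is a union of components of $G_\delta$. There are finitely many such unions, all definable, so this contribution also tends to zero. The contribution of $\theta(R_\delta)$ is at most $\max\{P_k(\theta(R_\delta)),P(\theta(R_\delta))\}$, which tends to $P(\theta(R_\delta))$.

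Hence $\varepsilon\le P(\theta(R_\delta))$ for all $\delta>0$. This is impossible, because $R_\delta\downarrow\emptyset$ as $\delta\downarrow0$. $\square$

# 3 Solution Stability

## 3.1 Stability of Globally Optimal Solutions

We begin with global optima. The equilibrium need not be unique.

**Theorem 3.1 (Characterization of Global Stability)** *Consider instances satisfying Assumption A.*

*(a) Global optimality is preserved for all of them if and only if the convergence is setwise.*

*(b) It is preserved for all those satisfying Assumption C if and only if the convergence is tame.*

*Necessity already holds for monotone instances with $C^\infty$ data in (a), and with polynomial data in the semialgebraic case of (b).*

**Proof.** Sufficiency in (a) is the usual Fatou argument for varying measures (cf. [18]). Setwise convergence and (A2) give $\int g\,dP_k\to\int g\,dP$ for Borel $g$ with $|g|\le b$. Let optimal solutions $x^k$ converge to $x^*$, and put $g_j:=\inf_{k\ge j}\varphi(x^k,\cdot)$. For every $x\in X$,

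$$\int g_j\,dP\le\liminf_k\Phi_k(x^k)\le\lim_k\Phi_k(x)=\Phi_P(x).$$

Since $\lim_jg_j\ge\varphi(x^*,\cdot)$, the point $x^*$ is optimal. In (b), Lemma 2.3 gives $\Phi_k\to\Phi_P$ uniformly on $X$. This suffices, as $\Phi_P$ is lower semicontinuous by Fatou's lemma.

For necessity, take $q$ and $\kappa$ from Lemma 2.2(b). Let $X=C=[0,1]$, $F=q(\omega)$ and $f=x(\kappa-y)$. The equilibrium set is $[0,1]$ for $\omega\in Z$ and $\{0\}$ otherwise, so $\Phi_Q(x)=x(\kappa-Q(Z))$. By (2), $x=0$ is optimal along the subsequence, whereas only $x=1$ is optimal for $P$. $\square$

## 3.2 Stability of Stationary Solutions

The following is our main result.

**Theorem 3.2 (Characterization of the Stability of Stationary Solutions)** *Consider instances satisfying Assumptions A and B.*

*(a) Weak Clarke stationarity is preserved for all of them if and only if the convergence is setwise.*

*(b) Clarke stationarity is preserved for all of them if and only if the convergence is in total variation. The same holds for M-stationarity.*

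*(c) Each of the three notions is preserved for all those satisfying Assumption C if and only if the convergence is tame.*

*Under the convergence in (b), or that in (c) together with Assumption C,*

$$\operatorname{lip}(\Phi_k-\Phi_P)\to0.\tag{4}$$

*Necessity already holds for limits of local minimizers in instances where $X$ and $C$ are boxes, $f$ is linear and $F=y-g(x,\omega)$. Here $g$ is $C^\infty$ in (a) and (b), and polynomial in the semialgebraic case of (c).*

**Proof.** *Sufficiency for weak Clarke stationarity.* Let $x^k\to x^*$, with $\xi^k\in\int\partial_x^\circ\varphi(x^k,\cdot)\,dP_k$ and $-\xi^k\in N_X(x^k)$. By (A2) the $\xi^k$ are bounded, so we may assume $\xi^k\to\xi$. Then $-\xi\in N_X(x^*)$. For a unit vector $u$ and small $r>0$, put

$$g_r(\omega):=\sup_{\|z-x^*\|<r,\ 0<t<r}\frac{\varphi(z+tu,\omega)-\varphi(z,\omega)}{t}.$$

This function is Borel, satisfies $|g_r|\le b$, and is definable under Assumption C. For large $k$ we have $u^T\xi^k\le\int g_r\,dP_k$. Setwise convergence, or Lemma 2.3, gives $u^T\xi\le\int g_r\,dP$.

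As $r\downarrow0$, $g_r$ decreases to the Clarke derivative $\varphi^\circ(x^*,\cdot\,;u)$. Its integral is the support function of the compact convex set $\int\partial_x^\circ\varphi(x^*,\cdot)\,dP$, which therefore contains $\xi$.

*Sufficiency for Clarke and M-stationarity.* We have

$$\operatorname{lip}(\Phi_Q-\Phi_P)=\sup_{x\ne x'\in U}\Big|\int\frac{\varphi(x',\omega)-\varphi(x,\omega)}{\|x'-x\|}\,(Q-P)(d\omega)\Big|.\tag{5}$$

The integrands are bounded by $b$, and under Assumption C they belong to one definable family. So (4) follows from (3) in case (b), and from Lemma 2.3 in case (c).

Put $\varepsilon_k:=\operatorname{lip}(\Phi_k-\Phi_P)$, and let $\mathbb B$ be the closed unit ball. The sum rules for a Lipschitz summand [10, Exercise 10.10], [11, Proposition 2.3.3] give

$$\partial(\Phi_k+\iota_X)(x)\subset\partial(\Phi_P+\iota_X)(x)+\varepsilon_k\mathbb B,\qquad \partial^\circ\Phi_k(x)\subset\partial^\circ\Phi_P(x)+\varepsilon_k\mathbb B.\tag{6}$$

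Since $\Phi_P$ is Lipschitz, the mappings $\partial(\Phi_P+\iota_X)$ and $\partial^\circ\Phi_P+N_X$ have closed graphs over $X$. Both notions are therefore preserved.

*Necessity.* For $n\in\{1,2\}$, $\kappa\in(0,1)$ and a function $q\ge0$, take

$$X=[-1,1]^n,\quad C=[0,2]^2,\quad F=y-(x_1-q,\,-x_1-q),\quad f=y_1-y_2-\kappa x_1.$$

On $U=(-2,2)^n$ this gives

$$\varphi=\operatorname{sgn}(x_1)\,[\,|x_1|-q\,]_+-\kappa x_1.\tag{7}$$

We will have $q=q(\omega)$, or $q=q(x_2,\omega)$ with $|\partial q/\partial x_2|\le1$. In both cases Assumptions A and B hold with $b=2$.

For (a) and (c), let $n=1$ and take $q$ and $\kappa$ from Lemma 2.2(b). On $[0,1]$, $\Phi_k$ is convex and vanishes at $0$, where its right derivative is $P_k(Z)-\kappa<0$ along the subsequence. For fixed $\delta\in(0,1)$, weak convergence gives

$$\Phi_k(\delta)\to\Phi_P(\delta)\ge(P(Z)-\kappa)\delta>0.$$

The minimizers of $\Phi_k$ on $[0,1]$ thus lie in $(0,\delta)$ for large $k$. They are local minimizers on $X$, and they converge to $0$. Each $\varphi(\cdot,\omega)$ is linear near $0$ with slope $\mathbf 1_Z(\omega)-\kappa$. Hence $\int\partial_x^\circ\varphi(0,\cdot)\,dP=\{P(Z)-\kappa\}$, and $0$ is not even weakly Clarke stationary.

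For (b), suppose that the convergence is not in total variation. By inner regularity, there are $\eta>0$ and compact sets $K_k$ with $P(K_k)-P_k(K_k)\ge3\eta$ along a subsequence. We may assume that $P(K_k)$ converges, and we let $\kappa$ be its limit minus $2\eta$. After discarding finitely many terms and relabeling,

$$P_k(K_k)<\kappa,\qquad P(K_k)\ge\kappa+\eta\qquad\text{for all }k\ge1.$$

Choose $q_k\in C^\infty(\mathbb R^s;[0,1])$ with zero set $K_k$ and equal to $1$ outside a compact set. Choose $\beta_k\in C^\infty(\mathbb R;[0,1])$ with pairwise disjoint compact supports and $\beta_k=1$ near $2^{-k}$. Let $n=2$ and

$$q(x_2,\omega):=\sum_{k\ge1}\alpha_k\beta_k(x_2)q_k(\omega),$$

where $\alpha_k>0$ is so small that the $k$th term has $C^k$ norm at most $2^{-k}$. Then $q$ is $C^\infty$ and $|\partial q/\partial x_2|\le1$.

For each $x_2$, the zero set of $q(x_2,\cdot)$ is $\mathbb R^s$ or one of the sets $K_k$, so its $P$-mass is at least $\kappa+\eta$. The first term of (7) is nondecreasing in $x_1$, and equals $x_1$ where $q=0$. Consequently $\Phi_P(x+te_1)-\Phi_P(x)\ge\eta t$ for $t>0$, and no interior point of $X$ is Clarke stationary for $P$.

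For $x_2$ near $2^{-k}$, on the other hand, $\Phi_k$ depends only on $x_1$. It is convex for $x_1\in[0,1]$, has right derivative $P_k(K_k)-\kappa<0$ at $0$, and has slope $1-\kappa>0$ beyond $2^{-k}$. So it has a local minimizer $(x_1^k,2^{-k})$ with $0<x_1^k\le2^{-k}$. These points converge to the origin, which is interior to $X$. $\square$

The densities $1+\sin(2\pi k\omega)$ on $[0,1]$ are uniformly bounded and converge weakly, but not in total variation. By (b), the conclusion of [1, Theorem 3.2] cannot be strengthened to Clarke stationarity, even for $C^\infty$ data. By (c), it can be for all definable data.

## 3.3 A Sharp Rate of Convergence

Let $\pi$ denote the Prokhorov metric and $W_r$ the Wasserstein metric of order $r\ge1$. The density condition below covers nondegenerate Gaussian distributions and bounded densities with compact support. The perturbed measure may be discrete.

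**Theorem 3.3 (Quantitative Stability)** *Let Assumptions A–C hold, and let $P$ have a density $p$ with $\sum_{j\in\mathbb Z^s}\sup_{j+[0,1]^s}p<\infty$. There is a constant $c$ such that, for every $Q$ that integrates $b$ and every $T>0$,*

$$\operatorname{lip}(\Phi_Q-\Phi_P)\le cT\,\pi(P,Q)+\int_{b>T}b\,d(P+Q).$$

*If $b$ is bounded, there is a constant $c'$ such that every M-stationary solution $x$ for any $Q$ satisfies*

$$\operatorname{dist}\big(0,\partial(\Phi_P+\iota_X)(x)\big)\le c'\pi(P,Q)\le c'W_r(P,Q)^{r/(r+1)}.$$

*Neither exponent can be increased in general.*

**Proof.** Let $A$ be a superlevel set of an integrand in (5). Summing Lemma 2.1 over the unit cubes gives $P(\operatorname{dist}(\cdot,\operatorname{bd}A)\le\delta)\le c\delta$ for $\delta\le1$. If $\pi(P,Q)<\delta\le1$, then

$$Q(A)\le P(A)+P(\operatorname{dist}(\cdot,\operatorname{bd}A)\le\delta)+\delta\le P(A)+(c+1)\delta.$$

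The same holds for the complement of $A$. Thus $|Q(A)-P(A)|\le(c+1)\pi(P,Q)$, which is trivial when $\pi(P,Q)=1$. Now apply (3), (5) and (6). The bound $\pi\le W_r^{r/(r+1)}$ follows from Markov's inequality for an optimal coupling.

For sharpness, let $X=[-1,1]$, $C=\mathbb R_+$, $F=y-x+\omega$ and $f=2y-x+\omega-|\omega|$, so that $\varphi=|x-\omega|-|\omega|$. Let $P$ be uniform on $[-1,1]$, and obtain $Q$ by moving the mass of $[-\delta,\delta]$ to the point $\delta\in(0,1)$. This point is a median of $Q$, so it minimizes $\Phi_Q$. Yet $\Phi_P'(\delta)=\delta$, while $\pi(P,Q)\le\delta$ and $W_r(P,Q)^{r/(r+1)}\le2\delta$. $\square$

# 4 Strictly Monotone Equilibria

If $F$ is only strictly monotone, the implicit objective need not be Lipschitz, and its difference quotients have no integrable bound. In this section, Assumptions A–C are replaced by the following.

**Assumption D** $\Omega=[0,1]^s$, the compact set $X$ is definable, and $\varphi$ is continuous and definable on $X\times\Omega$.

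The condition on $\varphi$ holds if $f$ and $F$ are continuous and definable, $C$ is nonempty, compact and definable, and $F$ is strictly monotone in $y$. Indeed, the equilibrium then exists, is unique, and has a compact graph.

**Theorem 4.1 (Stability without Strong Monotonicity)** *Let Assumption D hold. There is a partition of $X$ into finitely many definable $C^1$ manifolds (strata), depending only on $X$ and $\varphi$, with the following properties.*

*(a) If $Q$ has a bounded density, the restriction of $\Phi_Q$ to each stratum is differentiable.*

*(b) Let the $P_k$ have densities bounded by a common constant, and let $x^k$ be M-stationary for $P_k$. Then every limit point $x^*$ of $\{x^k\}$ is a critical point of the restriction of $\Phi_P$ to the stratum containing $x^*$.*

*(c) In (b), $x^*$ is M-stationary for $P$ unless it lies in a closed definable set $\Sigma$, which is nowhere dense in $X$ and depends only on $X$ and $\varphi$.*

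The idea is to measure a change of design by how far it moves the graph of $\varphi(x,\cdot)$. Put

$$G(x):=\{(x,\omega,\varphi(x,\omega))\mid\omega\in\Omega\},$$

and let $\Delta(x,x')$ be the Hausdorff distance between $G(x)$ and $G(x')$. This is a definable metric on $X$, and $\Delta(x,x')\ge\|x-x'\|$.

**Lemma 4.1** *The functions $h_{x,x'}:=(\varphi(x',\cdot)-\varphi(x,\cdot))/\Delta(x,x')$, for $x\ne x'$ in $X$, are uniformly Lebesgue integrable on $\Omega$.*

**Proof.** Write $h=h_{x,x'}$ and $r=\Delta(x,x')$, and put

$$w(\delta):=\delta+\max\{|\varphi(z,\omega)-\varphi(z,\omega')|\mid z\in X,\ \|\omega-\omega'\|_\infty\le\delta\}.$$

Then $w(\delta)\to0$ as $\delta\to0$. For each $\omega$ there is an $\omega'$ such that $(\omega',\varphi(x,\omega'))$ is within $r$ of $(\omega,\varphi(x',\omega))$. In particular, $|\varphi(x',\omega)-\varphi(x,\omega)|\le w(r)$.

If $\tau$ lies between $\varphi(x,\omega)$ and $\varphi(x',\omega)$, then $(\omega,\tau)$ is within $r$ of the graph of $\varphi(x,\cdot)$. Indeed, either $\varphi(x,\cdot)$ takes the value $\tau$ on the segment $[\omega,\omega']$, or $\tau$ lies between $\varphi(x,\omega')$ and $\varphi(x',\omega)$.

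Let $K\subset\Omega$ be a cube of side $\delta\ge r$. Over $K$, the region between the two graphs lies in a box of height $3w(\delta)$, and hence in at most $4w(\delta)/\delta$ cubes of side $\delta$ in $\mathbb R^{s+1}$. By Lemma 2.1, its volume in each is at most $cr\delta^s$. Therefore

$$\int_K|h|\le c\,\delta^{s-1}w(\delta).\tag{8}$$

Taking $K=\Omega$ if $r\le1$, and using the boundedness of $\varphi$ otherwise, we obtain $\|h\|_{L^1}\le c$.

Now fix $\delta=1/N\le s^{-1/2}$, divide $\Omega$ into $N^s$ cubes, and put $E:=\{|h|>T\}$. For $T$ large, depending only on $\delta$, we have $\operatorname{vol}E<\delta^s$, and $E$ is empty if $r>\delta$. Every cube that meets $E$ then meets $\operatorname{bd}E$. The sets $\operatorname{bd}E$ form a definable family with parameters $(x,x',T)$, so by Lemma 2.1 there are at most $c\delta^{1-s}$ such cubes. Summing (8) gives $\int_E|h|\le cw(\delta)$. $\square$

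The next lemma is a form of the generic Lipschitz continuity of tame set-valued maps (cf. [19]) that is uniform over a family.

**Lemma 4.2** *Let $J\subset\mathbb R^e$ be a bounded open box and $\{\gamma_\theta\}$ a definable family of maps $J\to X$. There is a constant $c$ such that, for all $\theta$ and $T>0$, the map $\gamma_\theta$ is locally $T$-Lipschitz into $(X,\Delta)$ outside a closed set of volume at most $c/T$.*

**Proof.** Let $B$ be a closed ball containing all the sets $G(x)$, and put $\rho_z(v):=\operatorname{dist}(z,G(\gamma_\theta(v)))$. Then

$$\Delta(\gamma_\theta(v),\gamma_\theta(v'))=\max_{z\in B}|\rho_z(v)-\rho_z(v')|.\tag{9}$$

Let $E$ be the set of $v\in J$ for which some $z\in B$ satisfies

$$\limsup_{v'\to v}\frac{|\rho_z(v')-\rho_z(v)|}{\|v'-v\|}>T.$$

Choose such a $z=z(v)$, definably in $(v,\theta,T)$, and let $z(v)$ be the center of $B$ for $v\notin E$. Put $g(v):=\rho_{z(v)}(v)$. Distance functions are 1-Lipschitz, so

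$$|\rho_{z(v)}(v')-\rho_{z(v)}(v)|\le|g(v')-g(v)|+\|z(v')-z(v)\|.$$

Thus $\|\nabla g\|+\|Dz\|>T$ almost everywhere on $E$. Since $g$ and $z$ are uniformly bounded, (O1) and (O3) give $\operatorname{vol}(\operatorname{cl}E)=\operatorname{vol}E\le c/T$.

On a ball in $J\setminus\operatorname{cl}E$, each $\rho_z$ has pointwise Lipschitz constant at most $T$ everywhere, and is therefore $T$-Lipschitz. Now use (9). $\square$

Let $\chi$ be a definable $C^1$ diffeomorphism from $I=(0,1)^e$, $e\ge1$, onto a cell in $X$. Put $\psi(v,\omega):=\varphi(\chi(v),\omega)$. Let $a(v,\omega):=\nabla_v\psi(v,\omega)$ where $\psi(\cdot,\omega)$ is differentiable, and $a(v,\omega):=0$ elsewhere.

We say that $x\in X$ *$(T,\varepsilon)$-follows* $v$ if the following holds. For every unit vector $u\in\mathbb R^e$ and all sufficiently small $r>0$, there is an $x'\in X$ with $\Delta(x,x')\le Tr$ such that the set

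$$\Big\{\omega\in\Omega\ \Big|\ \Big|\frac{\varphi(x',\omega)-\varphi(x,\omega)}{r}-a(v,\omega)^Tu\Big|>\varepsilon\Big\}\tag{10}$$

contains no open ball of radius $\varepsilon$. We call $v\in I$ *good* if

- (i) $\psi(\cdot,\omega)$ is differentiable at $v$ for almost every $\omega$;
- (ii) $\Delta(\chi(v'),\chi(v))=O(\|v'-v\|)$ as $v'\to v$;
- (iii) there is a $T>0$ such that, for each $\varepsilon>0$, all $x\in X$ close enough to $\chi(v)$ $(T,\varepsilon)$-follow $v$.

**Lemma 4.3** *The points of $I$ that are not good form a definable set of dimension less than $e$.*

**Proof.** All three conditions are first-order; in (i), "almost every" means outside a set with empty interior. Condition (i) holds almost everywhere by Fubini's theorem, and (ii) holds almost everywhere by Lemma 4.2. It remains to exclude that (iii) fails throughout an open box $J$.

Suppose that it does. Definable choice gives numbers $\varepsilon(v,T)>0$ and a definable family of maps $\gamma_{T,t}:J\to X$, for $T,t>0$, such that

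$$\|\gamma_{T,t}(v)-\chi(v)\|<t\quad\text{and}\quad\gamma_{T,t}(v)\text{ does not }(T,\varepsilon(v,T))\text{-follow }v.\tag{11}$$

Lemma 4.2 provides one constant $c$ for the whole family. Fix $T$ with $c/T\le\frac12\operatorname{vol}J$, and write $\gamma_t:=\gamma_{T,t}$. Each $\gamma_t$ is then locally $T$-Lipschitz on an open set $J_t\subset J$ of volume at least $\frac12\operatorname{vol}J$.

The functions $g_t(v,\omega):=\varphi(\gamma_t(v),\omega)-\psi(v,\omega)$ tend to zero uniformly as $t\to0$. By (O3), with parameters $(t,\omega)$, we have $\int_J\int_\Omega\|\nabla_vg_t\|\to0$. So there is a sequence $t_j\to0$ such that, for almost every $v$,

$$\int_\Omega\|\nabla_vg_{t_j}(v,\omega)\|\,d\omega\to0.$$

For almost every $v$, moreover, $\psi(\cdot,\omega)$ and all the $g_{t_j}(\cdot,\omega)$ are differentiable at $v$ for almost every $\omega$. The points lying in infinitely many $J_{t_j}$ form a set of volume at least $\frac12\operatorname{vol}J$. Fix a $v$ with all three properties, and put $\varepsilon:=\varepsilon(v,T)$.

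By Markov's inequality, there is a $j$ such that $v\in J_{t_j}$ and the set $\{\omega\mid\|\nabla_vg_{t_j}(v,\omega)\|\ge\varepsilon\}$ has smaller volume than a ball of radius $\varepsilon$. Given a unit vector $u$, take $x=\gamma_{t_j}(v)$ and $x'=\gamma_{t_j}(v+ru)$. For small $r$ we have $\Delta(x,x')\le Tr$. As $r\downarrow0$, the expression inside the absolute value in (10) converges almost everywhere to $\nabla_vg_{t_j}(v,\omega)^Tu$. By Fatou's lemma, the set (10) is too small to contain a ball of radius $\varepsilon$ once $r$ is small. Thus $x$ $(T,\varepsilon)$-follows $v$, which contradicts (11). $\square$

**Proof of Theorem 4.1.** Partition $X$ into $C^1$ cells. From each cell of positive dimension, remove the image under $\chi$ of the closure in $I$ of the points that are not good. What remains is a stratum. By Lemma 4.3 the removed set has lower dimension, and we treat it in the same way. The process terminates, with single points as the remaining strata. For these, (a) and (b) are trivial.

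(a) Let $v$ be good. By (ii) and Lemma 4.1, the quotients $(\psi(v',\cdot)-\psi(v,\cdot))/\|v'-v\|$ are uniformly integrable for $v'$ near $v$. By (i) and Fatou's lemma, $a(v,\cdot)\in L^1(\Omega)$. Vitali's theorem now gives

$$\|\psi(v',\cdot)-\psi(v,\cdot)-a(v,\cdot)^T(v'-v)\|_{L^1}=o(\|v'-v\|).$$

Hence $\Phi_Q\circ\chi$ is differentiable at $v$, with gradient $\int a(v,\cdot)\,dQ$.

(b) Pass to a subsequence with $x^k\to x^*=\chi(v)$, where $v$ is good. By the definition of the limiting subdifferential, we may move $x^k$ within $X$ by at most $1/k$ so that

$$\Phi_k(x')-\Phi_k(x^k)\ge-\|x'-x^k\|/k\qquad\text{for all }x'\in X\text{ near }x^k.\tag{12}$$

By (iii), there are $T$ and $\varepsilon_k\to0$ such that $x^k$ $(T,\varepsilon_k)$-follows $v$ for large $k$. Fix a unit vector $u$. Choose $r_k$ so small that a corresponding point $x'=\hat x^k$ exists and satisfies (12). Put $h_k:=(\varphi(\hat x^k,\cdot)-\varphi(x^k,\cdot))/r_k$. Then

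$$\int h_k\,dP_k\ge-T/k.$$

The set $E_k:=\{|h_k-a(v,\cdot)^Tu|>\varepsilon_k\}$ contains no ball of radius $\varepsilon_k$, so it lies within $\varepsilon_k$ of its boundary. The sets $E_k$ belong to one definable family, and Lemma 2.1 gives $\operatorname{vol}E_k\le c\varepsilon_k$. Thus $h_k\to a(v,\cdot)^Tu$ in measure. Since $\Delta(x^k,\hat x^k)\le Tr_k$, Lemma 4.1 shows that the convergence holds in $L^1$.

The common density bound and (1) now yield $\int a(v,\cdot)^Tu\,dP\ge0$. This holds for every $u$, and $P$ has a bounded density. By the proof of (a), the gradient of $\Phi_P\circ\chi$ vanishes at $v$.

(c) Let $\Sigma$ consist of the points of $X$ that are not interior, relative to $X$, to their stratum. The strata are finitely many and locally closed, so $\Sigma$ is closed and nowhere dense in $X$. If $x^*\notin\Sigma$, then (b) gives $\Phi_P(x)-\Phi_P(x^*)=o(\|x-x^*\|)$ for $x\in X$. Hence $0$ is a Fréchet subgradient of $\Phi_P+\iota_X$ at $x^*$. $\square$

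Two examples show that the restrictions in the theorem are needed. In both, $P$ is uniform on $[0,1]$ and $C=[-1,1]$.

**Example 4.1 (The Set $\Sigma$ Cannot Be Omitted)** Let $X=[-1,1]$, $F=y^3-x$ and $f=(2\omega-1)y^2+x$. Let $P_k$ have density $1+(2\omega-1)/k$. Then $\Phi_k(x)=|x|^{2/3}/(3k)+x$ has a local minimum at $0$, while $\Phi_P(x)=x$. Here the convergence is even in total variation.

**Example 4.2 (Tame Convergence Is Not Enough)** Let $X=[0,1]$, $F=y^3-x+\omega$ and $f=y^2$, so that $\varphi=|x-\omega|^{2/3}$. Let $P_k$ be uniform on $\{1/k,\dots,1\}$. Every atom is a local minimizer of $\Phi_k$, so every point of $X$ is a limit of local minimizers. However, $\Phi_P'(x)=x^{2/3}-(1-x)^{2/3}$ vanishes only at $1/2$.

# 5 Convergence of Discretization Schemes

We return to Assumptions A–C. If $P$ has a density, Lemma 2.2 and Theorem 3.2(c) apply to every weakly convergent discretization satisfying (A2), whether it comes from grids, quantization or quasi-Monte Carlo points. By contrast, a discretization of a nonatomic $P$ never converges in total variation. By Theorem 3.2(b), each one therefore fails to preserve Clarke stationarity for some $C^\infty$ instance, which depends on the discretization.

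For sampling schemes, $P$ may be arbitrary.

**Theorem 5.1 (Tame Convergence of Sampling Schemes)** *Let $P_N$ be random probability measures such that $\int g\,dP_N\to\int g\,dP$ almost surely, for each fixed $P$-integrable Borel function $g$. Then, almost surely, $P_N\to P$ tamely and weakly. The limit condition in (A2) holds almost surely for each fixed $P$-integrable $b$.*

**Proof.** For each $d\le s$, choose a countable family $\mathcal V_d$ of definable sets of dimension at most $d$ whose union has the largest possible $P$-mass. This union covers every definable set of dimension at most $d$, up to a $P$-null set. Let $\mathcal C$ be the countable family of intersections of members of $\bigcup_d\mathcal V_d$ with rational open boxes.

We claim that every definable set $A$ is, up to a $P$-null set, the union of the members of $\mathcal C$ that it contains. We use induction on $d=\dim A$. For $V\in\mathcal V_d$, the interior of $A\cap V$ relative to $V$ is a union of members of $\mathcal C$. The rest of $A\cap V$ lies in $\operatorname{cl}(V\setminus A)\setminus(V\setminus A)$, so it is empty or has dimension less than $d$. This proves the claim.

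Almost surely, $P_N$ converges on all finite unions of members of $\mathcal C$. On that event, $\liminf_NP_N(A)\ge P(A)$ for every definable $A$, and taking complements gives tame convergence. Weak convergence follows because open sets are countable unions of boxes. For the last statement, apply the hypothesis to $b\mathbf 1_{\{b>T\}}$, $T\in\mathbb N$. $\square$

Thus, under Assumptions A–C, sampling from an ergodic process preserves Clarke and M-stationarity almost surely, without the regularity required in [1, Theorem 5.2]. For independent samples this is due to Tian and Royset [7], and for stationary ergodic samples it can also be obtained by combining their argument with [20]. Theorem 5.1 shows that these laws are special cases of the deterministic criterion in Theorem 3.2.

# 6 Summary, Conclusions and Future Research

For uniformly integrable SMPECs with a Lipschitz implicit objective, we have identified the exact convergence that preserves each notion of stationarity over a whole class of programs. General data require setwise convergence for weak Clarke stationarity, and convergence in total variation for Clarke or M-stationarity. Definable data require only tame convergence, which follows from weak convergence when the limit has a density.

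For continuous definable implicit objectives and uniformly bounded densities on a cube, M-stationarity survives outside a fixed nowhere dense set. On that set we obtain only criticality along strata, and Example 4.1 shows that stationarity can fail there.

Two questions remain open. We have not treated stationary solutions when nonunique equilibria make the implicit objective discontinuous. We have also not determined how the constant in Theorem 3.3 depends on the dimensions and on the degrees of polynomial data.

# References

[1] Cromvik, C., Patriksson, M.: On the robustness of global optima and stationary solutions to stochastic mathematical programs with equilibrium constraints, part 1: Theory. J. Optim. Theory Appl. **144**(3), 461–478 (2010)

[2] Patriksson, M., Wynter, L.: Stochastic mathematical programs with equilibrium constraints. Oper. Res. Lett. **25**(4), 159–167 (1999)

[3] Liu, Y., Xu, H., Lin, G.H.: Stability analysis of one stage stochastic mathematical programs with complementarity constraints. J. Optim. Theory Appl. **152**(2), 537–555 (2012)

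[4] Liu, Y., Römisch, W., Xu, H.: Quantitative stability analysis of stochastic generalized equations. SIAM J. Optim. **24**(1), 467–497 (2014)

[5] Le, T.: Graphical stability of set-valued integrals under measure perturbations. arXiv:2607.19035 (2026)

[6] Tian, L., Royset, J.O.: Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568 (2025)

[7] Tian, L., Royset, J.O.: Lipschitzian SLLNs for random functions. arXiv:2607.20411 (2026)

[8] Bolte, J., Daniilidis, A., Lewis, A.S., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. **18**(2), 556–572 (2007)

[9] Schechtman, S.: The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272 (2024)

[10] Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer, Berlin (1998)

[11] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

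[12] van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)

[13] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**(2), 497–540 (1996)

[14] Lion, J.M., Speissegger, P.: A geometric proof of the definability of Hausdorff limits. Selecta Math. **10**(3), 377–390 (2004)

[15] Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer, Berlin (2004)

[16] Ranga Rao, R.: Relations between weak and uniform convergence of measures with applications. Ann. Math. Statist. **33**(2), 659–680 (1962)

[17] Hrushovski, E., Pillay, A., Simon, P.: Generically stable and smooth measures in NIP theories. Trans. Amer. Math. Soc. **365**(5), 2341–2366 (2013)

[18] Serfozo, R.: Convergence of Lebesgue integrals with varying measures. Sankhyā Ser. A **44**(3), 380–402 (1982)

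[19] Daniilidis, A., Pang, C.H.J.: Continuity and differentiability of set-valued maps revisited in the light of tame geometry. J. Lond. Math. Soc. **83**(3), 637–658 (2011)

[20] Adams, T.M., Nobel, A.B.: Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. Ann. Probab. **38**(4), 1345–1367 (2010)
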